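\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sn}{\mathcal S_n}
\newcommand{\one}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Ov}{\mathrm{Ov}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\cyc}{\mathrm{cyc}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Optimal Error Rates and the Hard Phase\\ of Attributed Gaussian Graph Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the matching of two Gaussian weighted graphs on $n$ nodes whose edges and node features are correlated through a hidden permutation. Let $x$ and $y$ be the edge and feature signals in units of $\log n$. For high-dimensional features, Ahmad Yarandi and Ganassali located the thresholds for almost exact and exact recovery at $x+2y=4$ and $x+y=4$. We strengthen their theorems in two ways. First, between the two thresholds, the optimal number of mismatched nodes is $n^{\beta+o(1)}$, where $\beta=\frac12+\frac14\sqrt{(x+y)(4-x-y)}$. It therefore drops from about $\sqrt n$ to zero at the exact-recovery threshold. Second, the line $y=2$ divides the feasible region into an easy and a hard phase. Above it, a polynomial-time algorithm attains both the exact-recovery threshold and the optimal error exponent. Below it, polynomials of degree $n^c$ in the edge weights have vanishing correlation with the truth, even when their coefficients are arbitrary functions of the features. We also find, up to a factor $n^{o(1)}$, the edge correlation at which this barrier disappears. The exact-recovery guarantee and the barrier hold in every feature dimension.
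\end{abstract}

\section{Introduction and related work}
In a matching problem, two anonymized data sets describe the same individuals, and one wants to pair their records. We recall what is known when the data are features and when they are graphs. We then turn to the combined model, which is the subject of this paper.

\subsection{Matching with features only}
Suppose that each of $n$ users has a standard Gaussian vector of $\R^d$ in each of two databases, with coordinatewise correlation $\eta$. Maximum likelihood is a linear assignment problem, so it is computable in polynomial time. Following \cite{CMK18}, Dai, Cullina and Kiyavash \cite{DCK19,DCK23} showed that for $d=\omega(\log n)$ the thresholds on $d\log\frac1{1-\eta^2}$ are $2\log n$ for almost exact recovery and $4\log n$ for exact recovery. The paper \cite{DCK23} also studies the number of errors between these thresholds. See \cite{KNW22} for lower dimensions and \cite{WYFM26} for the impossibility of partial recovery.

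\subsection{Matching with graphs only}
For two Gaussian weighted graphs with edge correlation $\rho$, partial and exact recovery share the threshold $n\rho^2=4\log n$ \cite{Gan22,WXY22}. Polynomial-time algorithms are known for constant $\rho$ \cite{DL25}. Even and Ganassali \cite{EG25} proved that low-degree polynomials fail to estimate the permutation when $\rho$ is below an inverse power of $\log n$. Their proof uses the cumulant bound of Schramm and Wein \cite{SW22}. The problem becomes easier when partially correct seeds are given, since one can then compare nodes through their edges to the seeds \cite{LS18,YXL21}.

\subsection{Attributed graph matching}
For Erd\H{o}s--R\'enyi graphs, statistical limits with Gaussian features were obtained in \cite{YC24}, and efficient algorithms with binary attributes in \cite{WWW25}. The fully Gaussian model was studied by Ahmad Yarandi and Ganassali \cite{AYG26} and by Huang, Tian and Yang \cite{HTY26}. For $d=\omega(\log n)$, the results of \cite{AYG26} place the threshold for exact recovery, and the common threshold for almost exact and partial recovery, respectively at
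\begin{equation}\label{eq:known}
\frac{\rho^2n}{1-\rho^2}+\frac{\eta^2d}{1-\eta^2}=4\log n
\qquad\text{and}\qquad
\frac{\rho^2n}{1-\rho^2}+\frac{2\eta^2d}{1-\eta^2}=4\log n .
\end{equation}

Two questions remain. Between the thresholds, these results only say that the optimal number of errors is nonzero and $o(n)$. Moreover, the estimators that attain \eqref{eq:known} search over all permutations. An efficient relaxation is proposed in \cite{HTY26}, with a convergence analysis and with experiments that suggest a statistical-computational gap, but it is not proved to reach \eqref{eq:known}.

We determine the exponent of the optimal number of errors. We also show where \eqref{eq:known} can be attained in polynomial time, with a low-degree lower bound on the other side of the boundary.

Both lower bounds need arguments that differ from the earlier ones. The exact-recovery converse of \cite{AYG26} counts transpositions, which account for too few errors. We isolate instead a set of nodes whose true matches look unusually weak, and show that this set cannot be aligned. For the computational bound, the approach of \cite{EG25} would require cumulants of the posterior law of the permutation given the features, which involve ratios of permanents. We show that it suffices to be able to resample the match of one node while changing few others (Proposition~\ref{prop:resample}).

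\section{Problem formulation and main results}
\subsection{Notations}
The support of $\sigma\in\Sn$ is the set of points that it moves, and $\cyc(\sigma)$ is its number of cycles of length at least two. Its matrix is $(\Pi_\sigma)_{ik}=\one\{\sigma(i)=k\}$. The norm $\|\cdot\|$ is the Euclidean (Frobenius) norm, and $\gamma$ is the standard Gaussian measure on $\R^d$. An event holds \emph{w.h.p.} if its probability tends to one. It holds \emph{with overwhelming probability (w.o.p.)} if its probability is at least $1-\exp(-n^c)$ for some $c>0$ and all large $n$. Parameters may depend on $n$, and inequalities are claimed for large $n$.

\subsection{Problem formulation}
Let $\rho,\eta\in[0,1)$ be known, and let $\pi^\star$ be uniform on $\Sn$. We observe symmetric $n\times n$ matrices $A,B$ with zero diagonal, and vectors $X_1,\dots,X_n,Y_1,\dots,Y_n\in\R^d$. Given $\pi^\star$, the pairs
\[
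(A_{ij},B_{\pi^\star(i)\pi^\star(j)})\quad(i<j),
\qquad
(X_{i,a},Y_{\pi^\star(i),a})\quad(i\le n,\ a\le d)
\]
are independent and jointly Gaussian with standard marginals. Their correlations are $\rho$ and $\eta$ respectively. Put
\[
x_n=\frac{n}{\log n}\log\frac1{1-\rho^2},
\qquad
y_n=\frac{d}{\log n}\log\frac1{1-\eta^2}.
\]
If $d=\omega(\log n)$ and $(x_n,y_n)\to(x,y)$, the thresholds \eqref{eq:known} read $x+y=4$ and $x+2y=4$. The error of an estimator is $\err(\widehat\pi)=|\{i:\widehat\pi(i)\ne\pi^\star(i)\}|$.

A \emph{degree-$D$ estimator} is a square-integrable $n\times n$ matrix $F$ whose entries are polynomials of degree at most $D$ in $(A,B)$. The coefficients are \emph{arbitrary measurable functions} of $(X,Y)$. This class contains all polynomials of degree $D$ in the full data. Define
\[
\Ov_D=\sup_F\frac{(\E\langle F,\Pi_{\pi^\star}\rangle)^2}{n\,\E\|F\|^2}\in[0,1].
\]
The smallest value of $\E\|F-\Pi_{\pi^\star}\|^2$ in the class is $n(1-\Ov_D)$. For the permutation matrix of an estimator achieving partial recovery, the ratio above stays bounded away from zero. Thus $\Ov_D\to0$ expresses the failure of partial recovery in degree $D$.

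\subsection{Main results}
Our first result gives the optimal number of errors between the two thresholds.

\begin{theorem}[\textbf{Optimal number of errors}]\label{thm:rate}
Let $d=\omega(\log n)$ and $(x_n,y_n)\to(x,y)$, where $x+2y>4$ and $s:=x+y<4$. Put
\[
\beta=\tfrac12+\tfrac14\sqrt{s(4-s)}\in(\tfrac12,1),
\]
and fix $\varepsilon>0$.
\begin{itemize}
\item[$(i)$] (Achievability Result) The maximum-a-posteriori (MAP) estimator makes at most $n^{\beta+\varepsilon}$ errors w.h.p.
\item[$(ii)$] (Converse Result) Every estimator makes at least $n^{\beta-\varepsilon}$ errors w.h.p.
\end{itemize}
\end{theorem}

When the feature signal exceeds $2$, the statistical limits are reached efficiently.

\begin{theorem}[\textbf{Optimal recovery in polynomial time}]\label{thm:easy}
Suppose that $\liminf y_n>2$. The two-step estimator of Section~\ref{sec:est} uses $O(n^3+n^2d)$ operations and has the following properties.
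\begin{itemize}
\item[$(i)$] For any $d\ge1$, it equals $\pi^\star$ w.h.p.\ if
\[
n\log\frac1{1-\rho^2}+d\log\frac1{1-\eta^2}\ge4\log n+\omega(1).
\]
\item[$(ii)$] Under the assumptions of Theorem~\ref{thm:rate}, it makes at most $n^{\beta+\varepsilon}$ errors w.h.p.
\end{itemize}
\end{theorem}

When the feature signal is below $2$, low-degree estimators fail, even if the edge signal exceeds \eqref{eq:known} by any polylogarithmic factor.

\begin{theorem}[\textbf{Low-degree hardness of partial recovery}]\label{thm:hard}
Let $d\ge1$ be arbitrary. If $\limsup y_n<2$ and $x_n\le n^{o(1)}$, there is $c>0$ such that $\Ov_D\le n^{-c}$ for all $D\le n^c$.
\end{theorem}

Figure~\ref{fig} summarizes these three theorems. Our last result measures how far the hard phase extends. For $r\in[0,1)$ let
\begin{equation}\label{eq:mehler}
L_r(u,v)=(1-r^2)^{-d/2}\exp\Big(\frac{2r\langle u,v\rangle-r^2(\|u\|^2+\|v\|^2)}{2(1-r^2)}\Big).
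\end{equation}
The law $P$ of a matched feature pair has density $L:=L_\eta$ with respect to $\gamma\otimes\gamma$. Define
\[
W_{ik}=\min\{L(X_i,Y_k)/n,\,1\},\qquad \Lambda=\E_P\min\{L,n\}.
\]
One may regard $W$ as a matrix of soft seeds, and $\Lambda$ as their effective number.

\begin{theorem}[\textbf{Extent of the hard phase}]\label{thm:gap}
Let $d\ge1$ be arbitrary and fix $\varepsilon\in(0,1)$.
\begin{itemize}
\item[$(i)$] (Achievability Result) If $\rho^2\ge n^\varepsilon/\Lambda$, the map $i\mapsto\argmax_k(AWB)_{ik}$ equals $\pi^\star$ w.h.p. Moreover $\Ov_D\to1$ for $D=2\lceil3/\varepsilon\rceil$.
\item[$(ii)$] (Converse Result) If $\rho^2\le n^{-\varepsilon}/\Lambda$, there is $c>0$ such that, for all $D\le n^c$,
\[
\frac{\Lambda}{2n}\le\Ov_0\le\Ov_D\le n^{\varepsilon}\,\frac\Lambda n .
\]
\end{itemize}
\end{theorem}

\begin{remark}
If $d=\omega(\log n)$ and $y_n\to y\le2$, Lemma~\ref{lem:L} gives $\Lambda=n^{\kappa(y)+o(1)}$, where
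\[
\kappa(y)=y\quad\text{for }0\le y\le\tfrac23,
\qquad
\kappa(y)=1-\frac{(2-y)^2}{8y}\quad\text{for }\tfrac23\le y\le2 .
\]
The hard phase therefore ends at $n\rho^2=n^{1-\kappa(y)+o(1)}$. The truncation in $\Lambda$ is essential. Using the second moment $\E_PL=n^{y_n}$ instead would put the boundary in Figure~\ref{fig} at $y=1$.
\end{remark}

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=1.5,yscale=1.05]
\fill[red!25] (0,0)--(4,0)--(0,2)--cycle;
\fill[orange!15] (0,2)--(4,0)--(2,2)--cycle;
\fill[orange!40] (2,2)--(4,0)--(6,0)--(6,2)--cycle;
\fill[green!15] (0,2)--(2,2)--(0,4)--cycle;
\fill[green!40] (0,4)--(2,2)--(6,2)--(6,4.5)--(0,4.5)--cycle;
\draw (0,4)--(4,0)--(0,2);
\draw[very thick] (0,2)--(6,2);
\draw[->] (0,0)--(6.2,0) node[right] {$x$};
\draw[->] (0,0)--(0,4.8) node[above] {$y$};
\foreach \a in {2,4}{\node[below] at (\a,0) {$\a$};\node[left] at (0,\a) {$\a$};}
\node at (3.7,3.3) {\small exact, polynomial time};
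\node at (4.55,1.25) {\small exact, low-degree hard};
\node at (0.65,2.5) {\small $n^\beta$, easy};
\node at (1.8,1.6) {\small $n^\beta$, hard};
\node at (1.3,0.45) {\small no partial recovery};
\end{tikzpicture}
\caption{Phase diagram for $d=\omega(\log n)$. The oblique lines are the thresholds of \cite{AYG26}. Between them, the optimal number of errors is $n^{\beta+o(1)}$.}
\label{fig}
\end{figure}

\subsection{Discussion}
\paragraph{The error exponent jumps at the exact-recovery threshold.}
As $s$ increases to $4$, the exponent $\beta$ decreases to $1/2$ and not to $0$. In comparison, the expected number of transpositions that beat $\pi^\star$ is at most $n^{2-s/2+o(1)}$ by Lemma~\ref{lem:laplace}, and $2-s/2<\beta$. For $\rho=0$, the curve $\beta$ is the one found in \cite{DCK23}. Theorem~\ref{thm:rate} shows that it is optimal in the attributed model, with the two signals added.

\paragraph{The role of the graph.}
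If $2<y<4$, $x<4$ and $x+y>4$, neither source of information allows exact recovery alone, but together they allow it in polynomial time. If $y<2$ and $x$ is bounded, the graph improves the low-degree overlap by at most a factor $n^\varepsilon$ over the features alone.

\paragraph{On the meaning of hardness.}
Theorems~\ref{thm:hard} and~\ref{thm:gap}$(ii)$ are unconditional statements about low-degree estimators. They are evidence against general polynomial-time algorithms, not a proof that none exists; see \cite{Wei25}. We do not resolve the critical line $y=2$.

\subsection{Paper organization}
Section~\ref{sec:est} defines the estimators and bounds their scores. Section~\ref{sec:rate} proves Theorems~\ref{thm:rate} and~\ref{thm:easy}. Section~\ref{sec:ld} proves Theorems~\ref{thm:hard} and~\ref{thm:gap}. The appendices contain the proofs of the remaining lemmas.

\section{Estimators and their scores}\label{sec:est}
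\subsection{The feature likelihood ratio}
The next lemma is proved in Appendix~\ref{app:L}.

\begin{lemma}\label{lem:L}
\begin{itemize}
\item[$(i)$] Under $P$, $\log L$ has the law of $\frac{y_n}2\log n+\eta\langle Z,Z'\rangle$, where $Z,Z'\sim\gamma$ are independent. For $|\theta|\le1$ we have $\E_PL^\theta\le n^{\theta(1+\theta)y_n/2}$, with equality at $\theta=1$.
\item[$(ii)$] We have $\Lambda\ge\frac12\min\{n^{y_n/2},n\}$, and $\Lambda\le n^{\kappa(y_n)}$ if $y_n\le2$. If $d=\omega(\log n)$ and $y_n\to y\le2$, then $\Lambda=n^{\kappa(y)+o(1)}$.
\end{itemize}
\end{lemma}

\subsection{The two-step estimator}
If $x_n>5$, first replace $A$ by $aA+\sqrt{1-a^2}A'$, where $A'$ is an independent copy and $a$ is chosen so that $x_n$ becomes $5$. Do the same with $X$ if $y_n>5$. This preserves the assumptions of Theorem~\ref{thm:easy}. We therefore assume $x_n,y_n\le5$ until the end of Section~\ref{sec:rate}. Write $\bar\rho=\rho/(1-\rho^2)$.

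\begin{enumerate}
\item Mark the pairs $(i,k)$ with $L(X_i,Y_k)\ge n^{(2+y_n)/4}$. Keep those that are alone in their row and column, and complete them to a permutation $\tau$ by a fixed rule.
\item Using the Hungarian algorithm, output a maximizer over $\pi\in\Sn$ of
\[
\sum_i\Big(\bar\rho\sum_jA_{ij}B_{\pi(i)\tau(j)}+\log L(X_i,Y_{\pi(i)})\Big).
\]
\end{enumerate}
The first step is a threshold test as in \cite{DCK19}. The second adds the feature likelihood to the seeded score of \cite{LS18,YXL21}.

\begin{lemma}\label{lem:seed}
If $\liminf y_n>2$, then for some $c\in(0,1)$ the event $\mathcal E=\{\err(\tau)\le n^{1-c}\}$ holds w.h.p.
\end{lemma}
\begin{proof}
Let $y_n\ge2+\zeta$ with $\zeta\in(0,1)$. An unmatched pair has $\E L=1$, so on average at most $n^{1-\zeta/4}$ unmatched pairs are marked. By Markov's inequality and Lemma~\ref{lem:L}$(i)$ with $\theta=-\zeta/20$, a matched pair is unmarked with probability at most $n^{-\zeta^2/160}$. Each of these mistakes prevents at most two matched pairs from being kept. Markov's inequality concludes.
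\end{proof}

\subsection{Laplace transforms of the scores}
We analyze the MAP and two-step estimators together. Condition on $\pi^\star$ and relabel so that $\pi^\star=\id$. Let $\sigma$ have support $I$ of size $t\ge2$. For $\phi\in\{\id,\sigma\}$, set
\begin{align*}
\text{MAP:}\quad&G_I(\phi)=\sum_{\text{edges }e:\ e\cap I\ne\emptyset}A_eB_{\phi(e)},&&n_t=n-t/2;\\
\text{two-step:}\quad&G_I(\phi)=\sum_{i\in I}\sum_jA_{ij}B_{\phi(i)\tau(j)},&&n_t=n .
\end{align*}
For the MAP estimator, $\mathcal E$ denotes the whole space. Put $s_t=x_nn_t/n+y_n$ and
\[
\Gamma_I(\phi)=\underbrace{\bar\rho\,G_I(\phi)-\frac{tn_t}{2n}x_n\log n}_{\Gamma^G(\phi)}
+\underbrace{\sum_{i\in I}\log L(X_i,Y_{\phi(i)})}_{\Gamma^F(\phi)} .
\]
We say that $\sigma$ \emph{wins} if $\Gamma_I(\sigma)\ge\Gamma_I(\id)$. Each estimator can output $\sigma$ only if $\sigma$ wins. The next lemma is proved in Appendix~\ref{app:laplace}.

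\begin{lemma}\label{lem:laplace}
Uniformly in $\sigma$ and in $\theta\in[0,1]$,
\begin{align}
\log\E\big[e^{-\theta\Gamma_I(\id)}\one_{\mathcal E}\big]&\le-\tfrac t2\big(s_t\theta(1-\theta)-5\theta^2t/n\big)\log n+o(t),\label{eq:La}\\
\log\E\big[e^{(1-\theta)\Gamma_I(\sigma)-\theta\Gamma_I(\id)}\one_{\mathcal E}\big]&\le-t\big(s_t\theta(1-\theta)-3\theta^2t/n\big)\log n+t\,r_n,\label{eq:Lb}\\
\log\E\big[e^{\frac35\Gamma_I(\sigma)}\one_{\mathcal E}\big]&\le\cyc(\sigma)\log n+o(t).\label{eq:Lc}
\end{align}
Here \eqref{eq:Lb} holds with $r_n=o(1)$ if $\theta=\frac12$, and with $r_n=o(\log n)$ for all $\theta$ if $d=\omega(\log n)$.
\end{lemma}

As in \cite{WXY22,AYG26}, the score of the truth needs only a union bound over supports.

\begin{lemma}\label{lem:true}
Fix $\zeta\in(0,1)$. W.h.p., $\Gamma_I(\id)\ge t(s_t/2-\zeta)\log n$ for every $I$ of size $t\ge n/\log^2n$.
\end{lemma}
\begin{proof}
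By \eqref{eq:La}, the bound fails on $\mathcal E$ for a given $I$ with probability at most $n^{-t(\theta\zeta-8\theta^2-o(1))}$. Take $\theta=\zeta/16$ and use $\binom nt\le(e\log^2n)^t=n^{o(t)}$.
\end{proof}

\section{Optimal error rates and exact recovery}\label{sec:rate}
\subsection{Achievability Results}
In this subsection all events are intersected with $\mathcal E$. At most $n^t$ permutations have a support of size $t$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}$(i)$ and Theorem~\ref{thm:easy}$(ii)$]
The assumptions give $2<s<4$. Define
\[
J(b)=\frac{(s/2-b)^2}{2s},\qquad b_0=\tfrac12\sqrt{s(4-s)}\in(0,s/2).
\]
A direct computation gives
\begin{equation}\label{eq:J}
b+2J(b)=\frac s4+\frac{b^2}s,\qquad b_0+2J(b_0)=1,\qquad 1-J(b_0)=\beta .
\end{equation}
Fix $b\in(b_0,s/2)$ with $J(b)>1-\beta-\varepsilon$, and put $\theta=\frac12-\frac bs$. Let $\alpha>0$ be a small constant.

\paragraph{First step: $n^{\beta+\varepsilon}\le t\le\alpha n$.}
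Here $s_t=s+O(\alpha)+o(1)$. By \eqref{eq:La} and Markov's inequality,
\[
\PP\big(\Gamma_I(\id)\le tb\log n\big)\le n^{-t(J(b)-O(\alpha)-o(1))}.
\]
There are $\binom nt\le n^{t(1-\beta-\varepsilon+o(1))}$ supports. If $\alpha$ is small, then w.h.p.\ $\Gamma_I(\id)>tb\log n$ for all supports in this range.

If this holds and $\sigma$ wins, then $(1-\theta)\Gamma_I(\sigma)-\theta\Gamma_I(\id)\ge(1-2\theta)tb\log n$. By \eqref{eq:Lb}, this inequality has probability at most
\[
n^{-t((1-2\theta)b+s\theta(1-\theta)-O(\alpha)-o(1))}=n^{-t(s/4+b^2/s-O(\alpha)-o(1))}.
\]
By \eqref{eq:J}, $s/4+b^2/s>1$. For small $\alpha$, a union bound shows that w.h.p.\ no such $\sigma$ wins.

\paragraph{Second step: $t>\alpha n$.}
Choose $\zeta>0$ with $(x+2y)/4\ge1+2\zeta$. Then $s_t/2-\zeta\ge1+\zeta-o(1)$. On the event of Lemma~\ref{lem:true}, a winning $\sigma$ satisfies $\Gamma_I(\sigma)\ge t(1+\zeta-o(1))\log n$. By \eqref{eq:Lb} with $\theta=0$, this has probability at most $n^{-t(1+\zeta-o(1))}$. A union bound concludes.
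\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:easy}$(i)$]
Write $(x_n+y_n)\log n=4\log n+a_n$ with $a_n\to\infty$. If $t\le n/\log^2n$, then \eqref{eq:Lb} with $\theta=\frac12$ shows that $\sigma$ wins with probability at most $n^{-t}e^{-t(a_n/4-o(1))}$. The sum over these $\sigma$ tends to zero.

For larger $t$, work on the event of Lemma~\ref{lem:true} with $\zeta=0.1$. A winning $\sigma$ has $\Gamma_I(\sigma)\ge1.9\,t\log n$. By \eqref{eq:Lc}, this has probability at most $n^{\cyc(\sigma)-1.14t}e^{o(t)}$. The cycle generating function of the symmetric group gives
\[
\sum_{\sigma\text{ with support }I}n^{\cyc(\sigma)}\le n(n+1)\cdots(n+t-1)\le(2n)^t .
\]
There are $n^{o(t)}$ supports, so these $\sigma$ contribute at most $\sum_{t\ge2}n^{-t(0.14-o(1))}=o(1)$.
\end{proof}

\subsection{Converse Result}
\begin{proof}[Proof of Theorem~\ref{thm:rate}$(ii)$]
Here $\pi^\star$ is uniform. By \eqref{eq:J}, we can fix $b\in(0,b_0)$ and $\alpha>0$ such that
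\[
1-J(b)>\beta-\varepsilon,\qquad b+2J(b)+\alpha<1 .
\]

\paragraph{First step: a set of weak nodes.}
Let $n_0=\lceil n/\log^2n\rceil$, and reveal $\pi^\star$ outside $[n_0]$. After relabeling, $\pi^\star$ is a uniform permutation of $[n_0]$ and fixes the other nodes. For $i\le n_0$, set
\[
\widetilde X_i=(X_i,(A_{ij})_{j>n_0}),\qquad\widetilde Y_i=(Y_i,(B_{ij})_{j>n_0}).
\]
Given $\pi^\star$, the pairs $(\widetilde X_i,\widetilde Y_{\pi^\star(i)})$ are i.i.d.\ and independent of the edges inside $[n_0]$. Let $\widetilde L$ be their density with respect to the product of their marginals. Apply the representation of Lemma~\ref{lem:L}$(i)$ to each of the two blocks. For a matched pair, $\log\widetilde L$ has the law of
\[
(s/2+o(1))\log n+\eta\langle Z_1,Z_1'\rangle+\rho\langle Z_2,Z_2'\rangle,
\]
with independent standard Gaussian vectors of dimensions $d$ and $n-n_0$. Given $Z_1,Z_2$, this variable is Gaussian with variance $\eta^2\|Z_1\|^2+\rho^2\|Z_2\|^2$, which is $(s+o(1))\log n$ w.h.p. The Gaussian tail lower bound gives
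\[
p:=\PP\big(\widetilde L(\widetilde X_1,\widetilde Y_{\pi^\star(1)})\le n^b\big)\ge n^{-J(b)-o(1)} .
\]
Let $I=\{i\le n_0:\widetilde L(\widetilde X_i,\widetilde Y_{\pi^\star(i)})\le n^b\}$. This set is independent of $\pi^\star$, and $t:=|I|\ge n_0p/2$ w.h.p.

\paragraph{Second step: the weak nodes cannot be aligned.}
We use a change of measure in the style of \cite{VH94}. Condition on such a set $I$ and on $\pi^\star$ outside $I$. Then $\phi=\pi^\star|_I$ is uniform among the $t!$ bijections from $I$ to a known set $I'$. Let $\PP_\phi$ be the conditional law of the data.

Define $\mathbb Q$ from $\PP_\phi$ by replacing the following variables with independent standard Gaussians: the vectors $(\widetilde X_i)_{i\in I}$ and $(\widetilde Y_k)_{k\in I'}$, the entries of $A$ inside $[n_0]$ that meet $I$, and the entries of $B$ inside $[n_0]$ that meet $I'$. The law $\mathbb Q$ does not depend on $\phi$, and
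\[
\frac{d\PP_\phi}{d\mathbb Q}
=H_\phi\prod_{i\in I}\frac{(\widetilde L\,\one\{\widetilde L\le n^b\})(\widetilde X_i,\widetilde Y_{\phi(i)})}{p}
\le H_\phi\Big(\frac{n^b}p\Big)^t .
\]
Here $H_\phi$ is the likelihood ratio of at most $tn_0$ edge pairs. Its mean under $\PP_\phi$ is at most $(1-\rho^2)^{-tn_0}=e^{o(t)}$, so $\PP_\phi(H_\phi>e^t)=o(1)$.

For any value of $\widehat\pi$, at most $2^tn^{\alpha t}$ bijections $\phi$ differ from $\widehat\pi|_I$ in at most $\alpha t$ places. Averaging over $\phi$ and using $t!\ge(t/e)^t$, the conditional probability that $\err(\widehat\pi)\le\alpha t$ is at most
\[
o(1)+\frac{(en^b/p)^t\,2^tn^{\alpha t}}{t!}\le o(1)+\Big(\frac{2e^2n^{b+\alpha}}{pt}\Big)^t .
\]
This tends to zero because $pt\ge n^{1-2J(b)-o(1)}$. Finally, $\alpha t\ge n^{1-J(b)-o(1)}\ge n^{\beta-\varepsilon}$.
\end{proof}

\section{The hard phase}\label{sec:ld}
We now drop the restriction $x_n,y_n\le5$. The following bounds are proved in Appendix~\ref{app:U}.

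\begin{lemma}\label{lem:W}
We have $\E\langle W,\Pi_{\pi^\star}\rangle=\Lambda$ and $\E\|W\|^2\le2\Lambda$. For each fixed $\delta>0$, $\|W\|^2\le n^\delta\Lambda$ w.o.p.
\end{lemma}

\subsection{Achievability Result}
\begin{proof}[Proof of Theorem~\ref{thm:gap}$(i)$]
Take $\pi^\star=\id$ and put $S=AWB/(\rho\Lambda)$. Given the features, $(AWB)_{ik}$ is a Gaussian quadratic form with variance at most $2\|W\|^2$. Its mean is $\rho(\tr W-W_{ii})$ if $k=i$, and $\rho W_{ki}$ otherwise. Also, $\tr W$ is a sum of independent $[0,1]$-valued variables, with total mean $\Lambda\ge n^\varepsilon$.

Fix $p\ge2$. Lemma~\ref{lem:W} and $\|W\|\le n$ give $(\E\|W\|^p)^{1/p}\le2n^{\varepsilon/8}\sqrt\Lambda$. By hypercontractivity, a Gaussian polynomial $f$ of degree two satisfies $\|f\|_{L^p}\le(p-1)\|f\|_{L^2}$. Together with Rosenthal's inequality for $\tr W$, this yields
\[
\big\|S_{ik}-\one\{i=k\}\big\|_{L^p}\le C_p\Big(\frac{n^{\varepsilon/8}}{\rho\sqrt\Lambda}+\frac1{\sqrt\Lambda}\Big)\le n^{-\varepsilon/3}.
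\]
Taking $p>6/\varepsilon$, a union bound gives $\max_{i,k}|S_{ik}-\one\{i=k\}|<\frac12$ w.h.p. This proves exact recovery.

Now let $F_{ik}=S_{ik}^{\lceil3/\varepsilon\rceil}$. The same bound gives $\E F_{ik}^2\le n^{-2}$ for $i\ne k$, and $\E(F_{ii}-1)^2=o(1)$. The mean squared error of $F$ is thus $o(n)$, and $\Ov_D\to1$.
\end{proof}

\subsection{Low-degree bounds from local resampling}
Call $\Xi$ \emph{side information} if it determines $(X,Y)$ and is independent of $(A,B)$ given $\pi^\star$. Let $\nu$ be the law of $\pi^\star$ given $\Xi$. An \emph{$\ell$-local resampler} is a family of Markov kernels $R_1,\dots,R_n$ on $\Sn$, depending on $\Xi$, each of which preserves $\nu$ and changes at most $\ell$ values of the permutation. Its \emph{collision number} at $\sigma$ is
\[
\col(\sigma)=\sum_{i,k}R_i\big(\sigma,\{\pi:\pi(i)=k\}\big)^2\le n .
\]
It is small when $R_i$ spreads the match of $i$ over many nodes. Local changes that preserve the law of a permutation are a classical tool in Stein's method \cite{Bol84}. We use them here to bound the correlation of a polynomial with $\Pi_{\pi^\star}$.

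\begin{proposition}\label{prop:resample}
Let $D,\ell\ge1$. Suppose that an $\ell$-local resampler and a number $\Lambda'$ satisfy
\[
\PP(\col(\pi^\star)>\Lambda')\le n^{-D-1},\qquad
\ell D^2\le\Lambda',\qquad
\rho D\sqrt{\ell\Lambda'}\le1/130 .
\]
Then $\Ov_D\le225\Lambda'/n$.
\end{proposition}

\begin{proof}
Polynomials below are in $(A,B)$, with coefficients depending on $\Xi$. Write $\E_\pi$ for integration over $(A,B)$ given $\pi^\star=\pi$, with $\Xi$ fixed. Put $\|F\|_2=(\E\|F\|^2)^{1/2}$. Let $\mathcal H=\R^{n\times n}$, with standard basis $(E_{ik})$.

\paragraph{First step: changing the permutation.}
For a polynomial $f$, define $\mathcal Df\in\mathcal H\otimes\mathcal H$ by
\[
(\mathcal Df)_{(i,k),(j,l)}=\tfrac12\,\partial_{A_{ij}}\partial_{B_{kl}}f\qquad(i\ne j,\ k\ne l),
\]
the other entries being zero. Apply $\mathcal D$ entrywise to vector-valued polynomials. The assumptions imply $\rho\le\frac12$, so the covariance matrix of the edge weights is at least half the identity. The Hermite expansion then gives $\E_\pi\|\nabla f\|^2\le2D\,\E_\pi f^2$ when $\deg f\le D$. Using this twice,
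\begin{equation}\label{eq:deriv}
\|\mathcal DF\|_2\le2D\|F\|_2\qquad(\deg F\le D).
\end{equation}

The mean of a polynomial $f$ under $\mathcal N(0,\Sigma)$ is the value at zero of $\exp(\frac12\sum_{a,b}\Sigma_{ab}\partial_a\partial_b)f$. Under $\E_\pi$, the part of this exponent that depends on $\pi$ is the operator $\rho\langle\Pi_\pi\otimes\Pi_\pi,\mathcal D\,\cdot\rangle$. These operators commute, and $\mathcal Df$ is symmetric in its two factors. Hence, with $Q=\Pi_\pi-\Pi_\sigma$,
\begin{equation}\label{eq:switch}
\E_\pi f=\sum_{b\ge0}\frac{\rho^b}{b!}\Big\langle\big(Q\otimes(2\Pi_\sigma+Q)\big)^{\otimes b},\,\E_\sigma\mathcal D^bf\Big\rangle .
\end{equation}
The sum is finite.

\paragraph{Second step: an induction.}
Put $M=15\sqrt{\Lambda'}$ and $w=\sqrt{2\ell}$. Let $V$ be any finite-dimensional Euclidean space, and let $T(\pi)=T(\Xi,\pi)\in V$ satisfy $\|T\|\le1$. Let $F$ be a polynomial with values in $V\otimes\mathcal H^{\otimes m}$, of degree at most $D'\le D$, where $m+D'\le D+1$. We claim that
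\begin{equation}\label{eq:claim}
\big|\E\langle T(\pi^\star)\otimes\Pi_{\pi^\star}^{\otimes m},F\rangle\big|\le M^m\|F\|_2 .
\end{equation}
The case $m=1$, $V=\R$, $T=1$ is the proposition. For $m=0$, the claim is the Cauchy--Schwarz inequality. For $m\ge1$ we argue by induction on $m+D'$.

Expand the first permutation matrix as $\Pi_\pi=\sum_iE_{i\pi(i)}$. In the $i$th term, generate $\pi\sim\nu$ by drawing $\sigma\sim\nu$ and then $\pi\sim R_i(\sigma,\cdot)$. By \eqref{eq:switch}, the expectation in \eqref{eq:claim} is the mean over $(\Xi,\sigma)$ of
\[
\sum_{b\ge0}\frac{\rho^b}{b!}\sum_{i,\pi}R_i(\sigma,\pi)
\Big\langle T(\pi)\otimes E_{i\pi(i)}\otimes(\Pi_\sigma+Q)^{\otimes(m-1)}\otimes\big(Q\otimes(2\Pi_\sigma+Q)\big)^{\otimes b},\,\E_\sigma\mathcal D^bF\Big\rangle .
\]
Expand the tensor products. Consider a term with $a$ factors $Q$ and $m'$ factors $\Pi_\sigma$, where $2b\le D'$. Up to its scalar coefficient and a reordering of tensor factors, its mean is
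\begin{equation}\label{eq:term}
\E\big\langle T_a(\pi^\star)\otimes\Pi_{\pi^\star}^{\otimes m'},\mathcal D^bF\big\rangle,
\qquad
T_a(\sigma):=\sum_{i,\pi}R_i(\sigma,\pi)\,T(\pi)\otimes E_{i\pi(i)}\otimes Q^{\otimes a}.
\end{equation}
Locality gives $\|Q\|\le w$. Since the $E_{ik}$ are orthonormal,
\[
\|T_a(\sigma)\|\le w^a\sqrt{\col(\sigma)} .
\]
Also $m'\le m-1+b$, so $m'+(D'-2b)<m+D'$ and $m'\le D$.

Split $T_a$ according to whether $\col\le\Lambda'$. By the induction hypothesis and \eqref{eq:deriv}, the first part contributes at most $\sqrt{\Lambda'}\,w^aM^{m'}(2D)^b\|F\|_2$ to \eqref{eq:term}. By Cauchy--Schwarz, the second part contributes at most
\[
w^an^{(m'+1)/2}\,\PP(\col(\pi^\star)>\Lambda')^{1/2}\,(2D)^b\|F\|_2\le w^a(2D)^b\|F\|_2,
\]
which is no larger than the first bound. Summing over all terms, the left side of \eqref{eq:claim} is at most
\[
2\sqrt{\Lambda'}\,(M+w)^{m-1}\exp\big(2\rho Dw(2M+w)\big)\,\|F\|_2 .
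\]
Since $M\ge wD$ and $m-1\le D$, we have $(M+w)^{m-1}\le eM^{m-1}$. The argument of the exponential is at most $6\rho DwM\le90\sqrt2/130<1$. As $2e^2<15$, this proves \eqref{eq:claim}.
\end{proof}

\subsection{Converse Results}
The required resampler is constructed in Appendix~\ref{app:resampler}.

\begin{lemma}\label{lem:resampler}
Fix $\delta\in(0,1)$ and assume $y_n\le2$. For any $d\ge1$, there are side information and an $n^{4\delta}$-local resampler such that $\col(\pi^\star)\le n^{8\delta}\Lambda$ w.o.p.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gap}$(ii)$]
The lower bound follows from Lemma~\ref{lem:W} with $F=W$. If $y_n>2$, then $\Lambda\ge n/2$ and the upper bound is trivial. Otherwise apply Lemma~\ref{lem:resampler} with $\delta=\varepsilon/15$, and put $\ell=n^{4\delta}$ and $\Lambda'=n^{8\delta}\Lambda$. Take $D=\lfloor n^c\rfloor$, with $c\le\delta$ so small that the exceptional probability is at most $n^{-D-1}$. Then $\ell D^2\le\Lambda'$ and $\rho^2D^2\ell\Lambda'\le n^{14\delta-\varepsilon}\to0$. Proposition~\ref{prop:resample} gives $\Ov_D\le225n^{8\delta}\Lambda/n\le n^\varepsilon\Lambda/n$.
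\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By Lemma~\ref{lem:L}$(ii)$, $\Lambda\le n^{1-2\varepsilon}$ for some $\varepsilon>0$. Moreover $\rho^2\le x_n\log n/n\le n^{-1+o(1)}$. Theorem~\ref{thm:gap}$(ii)$ applies and gives $\Ov_D\le n^{-\varepsilon}$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:L}}\label{app:L}
Write a matched pair as $(U,V)$ with $V=\eta U+\sqrt{1-\eta^2}\,N$, where $N\sim\gamma$ is independent of $U$. Then
\[
\log L(U,V)=\tfrac{y_n}2\log n+\tfrac12\langle V-N,V+N\rangle .
\]
The vectors $V\mp N$ are independent, with coordinate variances $2(1\mp\sqrt{1-\eta^2})$, whose product is $4\eta^2$. This gives the stated law, and hence
\[
\E_PL^\theta=n^{\theta y_n/2}(1-\theta^2\eta^2)^{-d/2}.
\]
Part $(i)$ follows because $1-\theta^2\eta^2\ge(1-\eta^2)^{\theta^2}$.

By symmetry, $P(L\ge n^{y_n/2})\ge\frac12$, which gives the first bound in $(ii)$. For $\theta\in[0,1]$ we have $\min\{L,n\}\le n^{1-\theta}L^\theta$. The second bound follows, since for $y\le2$,
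\[
\min_{\theta\in[0,1]}\{1-\theta+\theta(1+\theta)y/2\}=\kappa(y).
\]

These two bounds prove the last claim when $y=0$. Let $d=\omega(\log n)$ and $0<y\le2$. Given $Z$, the variable $\eta\langle Z,Z'\rangle$ is Gaussian, with variance $(y+o(1))\log n$ w.h.p. For $b=\min\{1,3y/2\}$ we obtain
\[
\Lambda\ge n^bP(L\ge n^b)\ge n^{b-(b-y/2)^2/(2y)-o(1)}=n^{\kappa(y)-o(1)} .\tag*{$\square$}
\]

\section{Proof of Lemma~\ref{lem:laplace}}\label{app:laplace}
\paragraph{First step: the graph score.}
Condition on the features, on the event $\mathcal E$. This fixes $\tau$ and leaves the law of $(A,B)$ unchanged. Put $r=n^{1-c}$ for the two-step estimator and $r=1$ for MAP. Write $G_I(\phi)=a^\top M_\phi b$, where $a,b$ are the vectors of edge weights. We claim that $M_\phi$ has nonnegative entries, that its row and column sums are at most $2$, and that
\begin{equation}\label{eq:counts}
\begin{aligned}
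\tr M_\sigma&\le t,&\quad\|M_\sigma\|^2&\le t(n_t+r),\\
\tr M_\id&\ge t(n_t-r-1),&\quad\|M_\id\|^2&\le tn_t(1+t/n).
\end{aligned}
\end{equation}
For MAP, $M_\phi$ is a partial permutation matrix with $t(n_t-\frac12)$ ones. Also $\sigma$ fixes at most $t/2$ edges that meet $I$. The claim follows.

For the two-step estimator, $(M_\phi)_{e,e'}$ counts the pairs $(i,j)\in I\times[n]$ with $\{i,j\}=e$ and $\{\phi(i),\tau(j)\}=e'$. Row and column sums are at most $2$, and the total is at most $tn$. A diagonal entry of $M_\sigma$ requires $j=\sigma(i)$. Every $j\ne i$ fixed by $\tau$ contributes to the diagonal of $M_\id$. Finally, an entry equals $2$ only if $i,j\in I$, $\phi(i)=\tau(i)$ and $\phi(j)=\tau(j)$. There are at most $t^2/2$ such entries for $\phi=\id$, and at most $tr/2$ for $\phi=\sigma$. This proves \eqref{eq:counts}.

Let $M=\lambda M_\sigma-\theta M_\id$ with $\lambda,\theta\in[0,1]$. Then $\|M\|_{\rm op}\le4$, and $\|M\|^2\le\lambda^2\|M_\sigma\|^2+\theta^2\|M_\id\|^2$ by nonnegativity. We can write $a^\top Mb=z^\top Nz$, with $z$ standard Gaussian and $N$ symmetric, where
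\[
\tr N=\rho\tr M,\qquad\|N\|_{\rm op}\le4,\qquad\|N\|^2\le\tfrac12(1+\rho)^2\|M\|^2 .
\]
Expanding $-\frac12\log\det(\mathrm{Id}-2\bar\rho N)$ gives
\[
\log\E e^{\bar\rho\,a^\top Mb}\le\rho^2\big(\tr M+\tfrac12\|M\|^2\big)+O(\rho^3tn).
\]
Since $x_n\le5$, we have $\rho^3n=o(1)$, $\rho^2r=o(1)$ and $n\rho^2=x_n\log n+o(1)$. Inserting \eqref{eq:counts},
\begin{equation}\label{eq:graph}
\log\E\big[e^{\lambda\Gamma^G(\sigma)-\theta\Gamma^G(\id)}\,\big|\,X,Y\big]
\le-\frac{tn_t}{2n}\Big(\lambda(1-\lambda)+\theta(1-\theta)-\frac{\theta^2t}n\Big)x_n\log n+o(t).
\end{equation}
Taking $\lambda=0$ and using Lemma~\ref{lem:L}$(i)$ for the features proves \eqref{eq:La}.

\paragraph{Second step: the feature score.}
We use the cycle decomposition of \cite{CMK18,DCK19}. Let $\mathcal T_\lambda$ be the self-adjoint Hilbert--Schmidt operator on $L^2(\gamma)$ with kernel $L^\lambda$. The expectation of $e^{\lambda\Gamma^F(\sigma)-\theta\Gamma^F(\id)}$ factors over the cycles of $\sigma$ in $I$. A cycle of length $k\ge2$ contributes $\tr\big((\mathcal T_\lambda\mathcal T_{1-\theta})^k\big)$.

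If $\lambda=1-\theta$, this is $\tr\mathcal T_\lambda^{2k}\le(\tr\mathcal T_\lambda^4)^{k/2}$. The latter trace is the integral of $\prod_{i,j\le2}L(u_i,v_j)^\lambda$ against $\gamma^{\otimes4}$. Change variables to $(u_1\pm u_2)/\sqrt2$ and $(v_1\pm v_2)/\sqrt2$. With $q=2\lambda-1$, the Gaussian integral equals
\[
\tr\mathcal T_\lambda^4=\Big[(1-\eta^2)^{1/2-q}\,(1+q\eta^2)^{-1}\,(1-q^2\eta^2)^{-1/2}\Big]^d .
\]
For $\lambda=\frac12$ this is $n^{-y_n/2}$. If $d=\omega(\log n)$, then $\eta\to0$ and it is $n^{-2\lambda(1-\lambda)y_n+o(1)}$. Together with \eqref{eq:graph}, this proves \eqref{eq:Lb}.

Now let $\theta=0$. We have $\|\mathcal T_1\|_{\rm op}=\|\mathcal T_{1/2}\|_{\rm HS}=1$. A cycle therefore contributes at most $1$ when $\lambda=\frac12$, and at most $\tr\mathcal T_1^2=n^{y_n}$ when $\lambda=1$. By H\"older's inequality, it contributes at most $n^{y_n/5}\le n$ when $\lambda=\frac35$. Together with \eqref{eq:graph}, this proves \eqref{eq:Lc}. \qed

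\section{Proof of Lemma~\ref{lem:W}}\label{app:U}
We first prove a version of the Kim--Vu inequality \cite{KV00} for $U$-statistics.

\begin{lemma}\label{lem:U}
Fix $m\ge1$ and $\alpha>0$. Let $\xi_1,\dots,\xi_{n'}$ be i.i.d., with $n'\le n$. Let $U=\sum_ah(\xi_{a_1},\dots,\xi_{a_m})$, where $h\ge0$ and $a$ ranges over tuples of distinct indices. Suppose that $\E U\le\mu$ and that, for every nonempty $S\subseteq[m]$,
\[
n^{m-|S|}\,\E[h(\xi_1,\dots,\xi_m)\mid(\xi_j)_{j\in S}]\le n^{-\alpha}\mu\quad\text{a.s.}
\]
Then $|U-\E U|\le\mu/4$ w.o.p., with constants depending only on $m$ and $\alpha$.
\end{lemma}
\begin{proof}
For even $p$, expand $\E(U-\E U)^p$ over sequences of $p$ tuples. A term vanishes if one tuple is disjoint from all the others. In the remaining terms, bound $|h-\E h|$ by $h+\E h$.

Call a tuple \emph{fresh} if it is disjoint from its predecessors. In a remaining term, the intersection graph of the tuples has at most $p/2$ components. The tuples can therefore be reordered so that at most $p/2$ are fresh. There are at most $p!\,2^p$ choices of the reordering and of the fresh positions.

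Now sum and integrate from the last tuple to the first. A fresh tuple contributes at most $2\mu$. Any other tuple meets its predecessors in a nonempty set $S$ of positions, and there are at most $(mp)^{|S|}n^{m-|S|}$ such tuples for each $S$. It thus contributes at most $2(1+mp)^mn^{-\alpha}\mu$. Take $p\asymp n^c$, with $c$ so small that $(1+mp)^m\le n^{\alpha/2}$ and $p\le n^{\alpha/8}$. Then $\E(U-\E U)^p\le(4p\mu n^{-\alpha/4})^p$. By Markov's inequality, the failure probability is at most $e^{-p}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:W}]
Take $\pi^\star=\id$ and $\xi_i=(X_i,Y_i)$. We have $\E W_{11}^2\le\E W_{11}=\Lambda/n$, and
\[
\E W_{12}^2\le\E[W_{12}L(X_1,Y_2)]/n=\Lambda/n^2 .
\]
This gives the two expectations. Next, $W_{ik}\le1$, and $n\E[W_{12}^2\mid\xi_j]\le1$ for $j=1,2$. Recall that $\Lambda\ge\frac12$. Apply Lemma~\ref{lem:U} with $\mu=n^\delta\Lambda/4$ to $\sum_iW_{ii}^2$ and to $\sum_{i\ne k}W_{ik}^2$.
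\end{proof}

\section{Proof of Lemma~\ref{lem:resampler}}\label{app:resampler}
Constants in this appendix depend only on $\delta$. We distinguish two cases, according to a constant $c_0>0$ chosen in the first.

\subsection{The case $d\le c_0\log n$}
We reveal a discrete label given which the two features of a matched pair are independent. Such labels are studied under the name of exact common information \cite{LEG17}. We need one with light tails.

Put $h=\sqrt{1-\eta^2}$. Write one coordinate of a matched pair as $(h(a+u),h(b+v))$, with $a,b\in\mathbb Z$ and $u,v\in[0,1)$. Draw $j\sim\mathrm{Poisson}(\eta uv)$. The joint density of $(a,b,j,u,v)$ is
\[
\frac h{2\pi}\exp\Big(-\frac{(a+u)^2+(b+v)^2}2+\eta(a+u)(b+v)-\eta uv\Big)\frac{(\eta uv)^j}{j!}.
\]
For fixed $(a,b,j)$, this is a function of $u$ times a function of $v$. The exponent is at most $-\frac12h^2(a+u)^2-\frac12(b+v-\eta(a+u))^2$. Since $(z+z')^2\ge z^2/2-1$ for $|z'|\le1$,
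\[
\PP(a,b,j)\le\frac1{j!}\exp\Big(-\frac{h^2a^2}4-\frac{(b-\eta a)^2}4\Big).
\]
Summing over $j$, then $b$, then $a$ gives $\sum_{a,b,j}\PP(a,b,j)^\delta\le C/h$ for some $C\ge2$.

The \emph{label} of a matched pair is the list of these triples over its $d$ coordinates. Let $(p_z)$ be the law of the label, and set $c_0=\delta/\log C$. By Lemma~\ref{lem:L}$(ii)$,
\[
\sum_zp_z^\delta\le C^dn^{y_n/2}\le2n^\delta\Lambda .
\]

Let $\Xi$ consist of $(X,Y)$, with each $X_i$ and each $Y_k$ tagged by the label of its pair. By the factorization above, $\nu$ is uniform on the permutations that preserve labels. Let $R_i$ exchange the matches of $i$ and of a uniform node with the same label, possibly $i$ itself. This resampler is $2$-local, and $\col(\pi^\star)$ is the number of distinct labels that occur.

At most $n^\delta\sum_zp_z^\delta$ labels have $p_z\ge1/n$. The number of pairs carrying another label is binomial, with mean $\sum_{p_z<1/n}np_z\le n^\delta\sum_zp_z^\delta$. By Lemma~\ref{lem:U} with $m=1$, $\col(\pi^\star)\le5n^{2\delta}\Lambda$ w.o.p.

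\subsection{The case $d>c_0\log n$}
Here $\Xi=(X,Y)$ and $\nu(\sigma)\propto\prod_jL(X_j,Y_{\sigma(j)})$. We resample along cycles of bounded length.

\paragraph{First step: a truncated kernel.}
Since $y_n\le2$, we have $\eta^2d\le2\log n$ and $\eta\le\eta_0$ for a constant $\eta_0<1$. Choose $C_0$ such that $\mathcal B=\{u:\|u\|^2\le C_0d\}$ has $\gamma(\mathcal B^c)\le1/n$. Define
\[
\mathcal G=\{(u,v)\in\mathcal B^2:L(u,v)\le n^{1-\delta}\},\qquad\bar L=L\one_{\mathcal G}.
\]
Then $P(\mathcal G^c)\le2/n+n^{\delta-1}\Lambda\le5n^{\delta-1}\Lambda$.

Let $\bar L^{(j)}$ be the $j$-fold composition of the symmetric kernel $\bar L$ with respect to $\gamma$. The $j$-fold composition of $L$ is $L_{\eta^j}$, and $L$ is a Markov kernel. Hence $\bar L^{(j)}\le\min\{L_{\eta^j},n^{1-\delta}\}$, and $\bar L^{(j)}$ vanishes outside $\mathcal B^2$.

By \eqref{eq:mehler}, for $u,v\in\mathcal B$ and $r\le\eta_0$, both $|\log L_r(u,v)|$ and $\log\|L_r(u,\cdot)\|_{L^3(\gamma)}$ are $O(rd)$. Also $\eta^jd\le2\eta_0^{j-2}\log n$. So there is a constant $j_0$ such that, for $j\ge j_0$ and $u,v\in\mathcal B$,
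\begin{equation}\label{eq:mix}
n^{-\delta/10}\le L_{\eta^j}(u,v)\le n^{\delta/10},\qquad\|L_{\eta^j}(u,\cdot)\|_{L^3(\gamma)}\le n^{\delta/10}.
\end{equation}

Fix an integer $m\ge j_0(1+1/\delta)$. Run the Markov chain with transition density $L$ from $u$. Call $u$ \emph{safe} if, with probability at least $1-n^{-\delta}$, its first $m+2$ transitions all lie in $\mathcal G$. Safe points belong to $\mathcal B$. By stationarity and Markov's inequality,
\begin{equation}\label{eq:unsafe}
\gamma(u\text{ is not safe})\le(m+2)n^\delta P(\mathcal G^c)=O(n^{2\delta-1}\Lambda).
\end{equation}

Let $u,v$ be safe. The difference $L_{\eta^{2m+3}}(u,v)-\bar L^{(2m+3)}(u,v)$ is the weight of the paths of $2m+3$ steps that have a transition outside $\mathcal G$. By Cauchy--Schwarz, H\"older and \eqref{eq:mix}, the paths with such a transition among the first $m+2$ have weight at most
\[
n^{-\delta/2}\Big(\int L_{\eta^{m+2}}(u,z)\,L_{\eta^{m+1}}(z,v)^2\,\gamma(dz)\Big)^{1/2}\le n^{-7\delta/20}.
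\]
By symmetry the same holds for the last $m+2$ transitions. Therefore
\begin{equation}\label{eq:lower}
\bar L^{(2m+3)}(u,v)\ge\tfrac12n^{-\delta/10}\qquad(u,v\text{ safe}).
\end{equation}

\paragraph{Second step: counting alternating paths.}
Take $\pi^\star=\id$ and put $g_a=\one_{\mathcal G}(X_a,Y_a)$. For $k\in\{m,m+1\}$ and fixed $u,v$, let
\[
U_k(u,v)=n^{-k}\sum_{a_1,\dots,a_k}\bar L(u,Y_{a_1})\,g_{a_1}\,\bar L(X_{a_1},Y_{a_2})\,g_{a_2}\cdots g_{a_k}\,\bar L(X_{a_k},v).
\]
The indices are distinct and avoid a prescribed set of at most two nodes. Then $\E U_k(u,v)=(1-O(1/n))\bar L^{(2k+1)}(u,v)$.

Condition a summand on the pairs in a nonempty set $S$ of positions. Its conditional mean, multiplied by $n^{k-|S|}$, is at most $n^{-|S|}$ times a product of $|S|+1$ kernels $\bar L^{(j)}$. Their orders add up to $2k+1-|S|>m$.
\begin{itemize}
\item If $|S|\ge1/\delta$, this quantity is at most $n^{-|S|+(1-\delta)(|S|+1)}\le n^{-\delta}$.
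\item If $|S|<1/\delta$, one order is at least $j_0$. By \eqref{eq:mix}, the quantity is at most $n^{-\delta|S|+\delta/10}\le n^{-9\delta/10}$.
\end{itemize}
Apply Lemma~\ref{lem:U} with $\mu=n^{\delta/10}$. When $u,v$ are safe, apply it also to $U_{m+1}$ with $\mu=\E U_{m+1}(u,v)$, using \eqref{eq:lower}. For each $u,v$, with constants that do not depend on them, we obtain w.o.p.
\begin{equation}\label{eq:paths}
U_m(u,v)\le n^\delta,\qquad U_{m+1}(u,v)\le n^\delta,\qquad
U_{m+1}(u,v)\ge2n^{-\delta}\ \text{ if $u,v$ are safe}.
\end{equation}

\paragraph{Third step: reversible moves.}
If $\sigma^{-1}\circ\pi$ is a single cycle of length $m+2$ whose support $I$ contains $i$, set
\[
q_i(\sigma,\pi)=n^{-(m+1)}\prod_{j\in I}\one_{\mathcal G}(X_j,Y_{\sigma(j)})\,\bar L(X_j,Y_{\pi(j)}).
\]
Otherwise set $q_i(\sigma,\pi)=0$. In $\nu(\sigma)q_i(\sigma,\pi)$, each $j\in I$ contributes $\bar L(X_j,Y_{\sigma(j)})\bar L(X_j,Y_{\pi(j)})$, and each $j\notin I$ has $\sigma(j)=\pi(j)$. Hence
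\begin{equation}\label{eq:balance}
\nu(\sigma)q_i(\sigma,\pi)=\nu(\pi)q_i(\pi,\sigma).
\end{equation}
Call $\sigma$ \emph{regular} if, for all $i$ and $k$,
\[
\sum_\pi q_i(\sigma,\pi)\le n^\delta,\qquad\sum_{\pi:\pi(i)=k}q_i(\sigma,\pi)\le n^\delta W_{ik}.
\]
Call $i$ \emph{mobile} if $(X_i,Y_{\pi^\star(i)})\in\mathcal G$ and both points are safe. We claim that w.o.p.:
\begin{itemize}
\item[(a)] $\pi^\star$ is regular, and $\sum_\pi q_i(\pi^\star,\pi)\ge2n^{-\delta}$ for every mobile $i$;
\item[(b)] $\sum_{\pi\text{ not regular}}q_i(\pi^\star,\pi)\le n^{-\delta}$ for every $i$;
\item[(c)] at most $n^{3\delta}\Lambda$ nodes are not mobile.
\end{itemize}
For (a), take $\pi^\star=\id$. Every move changes the match of $i$, and for $k\ne i$,
\[
\sum_\pi q_i(\id,\pi)=g_i\,U_{m+1}(X_i,Y_i),\qquad
\sum_{\pi:\pi(i)=k}q_i(\id,\pi)=g_ig_k\,\frac{\bar L(X_i,Y_k)}n\,U_m(X_k,Y_i).
\]
The two path sums avoid $\{i\}$ and $\{i,k\}$ respectively. Condition on the corresponding pairs, apply \eqref{eq:paths}, and take a union bound over $i,k$. Since $\bar L(X_i,Y_k)/n\le W_{ik}$, this gives (a).

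For (b), the total rate $\sum_\sigma q_i(\pi,\sigma)$ never exceeds $n^{m+2}$. By \eqref{eq:balance}, the sum in (b) has mean at most $n^{m+2}\,\PP(\pi^\star\text{ is not regular})$. Markov's inequality and (a) give (b). Finally, the count in (c) is binomial, with mean $O(n^{2\delta}\Lambda)$ by \eqref{eq:unsafe}. Lemma~\ref{lem:U} gives (c).

\paragraph{Fourth step: the resampler.}
For $\pi\ne\sigma$, define
\[
S_i(\sigma,\pi)=n^{-\delta}q_i(\sigma,\pi)\,\one\{\sigma\text{ and }\pi\text{ are regular}\},
\]
and put the remaining mass on $\sigma$. By regularity and \eqref{eq:balance}, $S_i$ is a Markov kernel that preserves $\nu$. Let $N=\lceil n^{3\delta}\rceil$ and $R_i=S_i^N$. This kernel changes at most $(m+2)N\le n^{4\delta}$ values.

From any state, one step of $S_i$ moves to a different state $\pi$ with $\pi(i)=k$ with probability at most $W_{ik}$. If the chain ends with $i$ matched to $k$, then either it made such a move or it never moved. Thus
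\[
R_i(\sigma,\{\pi:\pi(i)=k\})\le NW_{ik}+\one\{k=\sigma(i)\}\,S_i(\sigma,\sigma)^N .
\]
By (a) and (b), $S_i(\pi^\star,\pi^\star)\le1-n^{-2\delta}$ for every mobile $i$. Using (c) and Lemma~\ref{lem:W}, we conclude that w.o.p.
\[
\col(\pi^\star)\le2N^2\|W\|^2+2n^{3\delta}\Lambda+2ne^{-2n^\delta}\le n^{8\delta}\Lambda .\tag*{$\square$}
\]

\end{document}
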